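\documentclass{llncs}

\usepackage{amsmath,amssymb}
\usepackage[all]{xy}

\title{Acyclic Preferences and Subgame Perfect Equilibria: a Proof by One Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
In 1953, Kuhn proved that finite sequential games with real-valued payoffs have Nash equilibria. In 2007, Le Roux allowed abstract outcomes and arbitrary preference relations, and showed that three properties coincide: 1) The preferences are acyclic. 2) All finite sequential games have Nash equilibria. 3) All finite sequential games have subgame perfect equilibria. His proof sorts the outcomes topologically, establishes backward induction for the resulting total orders, and returns to the given preferences. This paper replaces these stages with one short induction on the number of preference arcs. One arc is set aside and the game is solved without it. If the solution violates that arc, then it points to a subtree that can be cut off. The argument involves no linear extension, rank function, or backward induction. It is constructive when the preferences are decidable. It has not been checked in a proof assistant.
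\end{abstract}

\emph{Finite sequential game, acyclic preference, Nash equilibrium, subgame perfect equilibrium, constructive proof}

\section{Introduction}

\subsection{Sequential Games and Preferences}

In a sequential game, agents move a token down a finite tree, and the leaf where it stops determines the outcome. In 1953, Kuhn~\cite{Kuhn53} obtained Nash equilibria for such games by backward induction, the outcomes being tuples of real payoffs. In 1965, Selten~\cite{Selten65} singled out the subgame perfect equilibria, which remain Nash equilibria wherever the token starts. In 2007, Le Roux~\cite{SLR07} (see also~\cite{SLR09}) let each agent compare abstract outcomes through an arbitrary binary relation. He proved, constructively and in Coq, that either kind of equilibrium exists in all games exactly when these relations are acyclic.

\subsection{Earlier Proofs}

The substantial implication leads from acyclicity to subgame perfection. Backward induction alone does not give it, because careless choices between incomparable outcomes can leave an agent with no stable choice higher in the tree. The proof in~\cite{SLR07} therefore has three stages. First, the preferences are extended to total orders by topological sorting~\cite{SLRsort}. Second, backward induction is defined by recursion, and a further induction proves it correct for total orders. Third, equilibria are shown to survive the return to the smaller preferences. A rank function, such as those in~\cite[Lemma~1.11]{SLR13} and~\cite[proof of Theorem~17]{LP16}, can shorten the first stage, but the other two remain. A recent account of the second stage is~\cite[Section~5.2]{AS22}.

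In 2008, Le Roux's thesis~\cite{SLR08} gave another proof, which also avoids sorting and backward induction. It proceeds by induction on the size of the game, with separate lemmas for cutting a game in two and pasting equilibria together. (This description is from memory, so no detailed comparison with that proof is attempted.)

Two later works study improvement dynamics. In 2016, Le Roux and Pauly~\cite{LP16} proved that lazy improvement terminates under acyclic preferences. It ends in a Nash equilibrium, which need not be subgame perfect. In 2017, Brihaye, Geeraerts, Hallet, and Le Roux~\cite{BGHL17} proved termination for improvements within subgames. Their step from terminal profiles to subgame perfection (Proposition~7 of the arXiv version) relies on deviations at a single node. Such deviations do not suffice for arbitrary acyclic preferences, as subsection~\ref{subsect:ex} illustrates.

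\subsection{Contribution}

This paper proves the full equivalence of~\cite{SLR07} from the definitions, including the computation of an equilibrium from decidable preferences. The three stages above are replaced by a single lemma, proved by a single induction. The lemma uses acyclicity only to find an arc with no predecessor, which is merely the opening step of a topological sort. No auxiliary order is built, and no best option is ever selected. Kuhn's theorem is thus a special case of the result and no longer an ingredient of its proof.

Cutting a game and pasting equilibria is Le Roux's idea~\cite{SLR08}, and he also removes and restores edges of a graph in~\cite{SLRgraphs}. Dropping a constraint, and solving a smaller problem if it turns out to be violated, is the pattern of Seidel's algorithm for linear programming~\cite{Seidel91}. What this paper proposes is to take the preference arcs as the constraints, and to let a violated arc with no predecessor locate the cut. The two easy implications are proved as in~\cite{SLR07}.

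\subsection{Contents}

Section~\ref{sect:sg} defines games and strategy profiles, and section~\ref{sect:ce} defines preferences and equilibria. The notions are those of~\cite{SLR07}, in ordinary mathematical notation. Section~\ref{sect:ee} proves the lemma, derives the equivalence, and ends with an example.

\section{Sequential Games and Strategy Profiles\label{sect:sg}}

Fix a set of agents and a set of outcomes, either of which may be infinite. A \emph{game} is a finite rooted tree in which every internal node is owned by an agent and every leaf $x$ carries an outcome $o(x)$. An internal node has one or more children. Distinct leaves may carry the same outcome.

A \emph{strategy profile} $s$, or profile for short, selects a child $s(v)$ of every internal node $v$. Following these selections from a node $u$ leads to a leaf, written $s[u]$.

An agent $a$ can \emph{convert} $s$ by changing the selections at any of the nodes he owns, possibly none. An \emph{$a$-play of $s$ from $u$} is a path from $u$ down to a leaf, each step of which follows $s$ or starts at a node owned by $a$. A path meets no node twice, so these are exactly the paths from $u$ that $a$ can bring about by converting $s$.

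\section{Concepts of Equilibrium\label{sect:ce}}

Every agent $a$ has a \emph{preference} $\prec_a$, which is an arbitrary binary relation over the outcomes. The formula $c\prec_a c'$ reads ``$a$ prefers $c'$ to $c$''. A relation $\prec$ is \emph{acyclic} if there is no cycle $c_0\prec\dots\prec c_n\prec c_0$ with $n\geq 0$. In particular, an acyclic relation is irreflexive. The preferences are \emph{decidable} if a procedure tells, given $a$, $c$, and $c'$, whether $c\prec_a c'$.

Agent $a$ is \emph{happy} with $s$ at $u$ if no $a$-play of $s$ from $u$ ends at a leaf $y$ such that $o(s[u])\prec_a o(y)$. A profile is a \emph{Nash equilibrium} if all agents are happy with it at the root. It is a \emph{subgame perfect equilibrium} if all agents are happy with it at every node, leaves included.

These requirements will be met one at a time. An \emph{arc} of a game is a triple $(a,x,y)$ made of an agent and two leaves. A profile $s$ \emph{violates} this arc at $u$ if $s[u]=x$ and some $a$-play of $s$ from $u$ ends at $y$. The profile \emph{respects} a set $R$ of arcs if it violates none of them at any node. The set $R$ is \emph{acyclic} if the relation $\{(x,y)\mid(a,x,y)\in R\}$ is acyclic for every agent $a$.

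\section{Existence of Equilibria\label{sect:ee}}

This section first shows that every finite acyclic set of arcs can be respected. The three implications of the equivalence follow.

\subsection{Induction on the Arcs}

\subsubsection{The Graphical Way:}

Consider the game below with the arcs $(a,x,y)$, $(a,y,z)$, and $(b,z,x)$. Double lines show the selections. The left-hand profile violates only $(a,x,y)$. With the selection of $b$ frozen, moving left can only bring $a$ to $x$, and no arc of $a$ points to $x$. So $a$ may give up this move without regret. Solving the game without the left subtree, and then putting the frozen subtree back, gives the right-hand profile.
\[
\xymatrix@R=1em@C=.8em{
 & & a \ar@{=}[dl]\ar@{-}[dr] & \\
 & b \ar@{=}[dl]\ar@{-}[dr] & & y\\
 x & & z &
}
\qquad\qquad
\xymatrix@R=1em@C=.8em{
 & & a \ar@{-}[dl]\ar@{=}[dr] & \\
 & b \ar@{=}[dl]\ar@{-}[dr] & & y\\
 x & & z &
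}
\]

\subsubsection{The Formal Way:}

The same reasoning applies to any game.

\begin{lemma}\label{lem:arcs}
For every game $g$ and every finite acyclic set $R$ of arcs of $g$, some profile of $g$ respects $R$.
\end{lemma}

\begin{proof}
Proceed by induction on $|R|$, for all games at once. If $R$ is empty then any profile will do. Otherwise, pick $e=(a,x,y)$ in $R$ such that
\begin{equation}\label{eq:source}
R\text{ contains no arc of the form }(a,z,x).
\end{equation}
To find it, start from any arc and follow the arcs of the same agent backwards; this stops because no leaf can repeat. Note that (\ref{eq:source}) implies $y\neq x$.

By the induction hypothesis, some profile $s$ respects $R\setminus\{e\}$. If $s$ violates $e$ nowhere then it is a witness, so assume that it violates $e$ at $u$. Then $s$ leads from $u$ to $x$, and $a$ can leave this path. Let $v$ be the last node on the path that is owned by $a$ and has at least two children, and let $w=s(v)$. By the choice of $v$,
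\begin{equation}\label{eq:forced}
\text{from any node on the path from $w$ to $x$, every $a$-play of $s$ ends at $x$.}
\end{equation}

Delete the subtree rooted at $w$. Since $v$ keeps a child, this leaves a game $g'$ with no new leaf. Let $R'$ consist of the arcs of $R$ with both leaves in $g'$. The leaf $x$ is gone, so $e\notin R'$, and by the induction hypothesis some profile $t$ of $g'$ respects $R'$. Let $r$ agree with $t$ on $g'$ and with $s$ on the deleted subtree. It remains to check that $r$ violates no arc of $R$ at any node $p$.

\begin{itemize}
\item Let $p$ be in the deleted subtree. There $r$ agrees with $s$, so only $e$ could be violated. This would require $p$ to lie on the path from $w$ to $x$, and then (\ref{eq:forced}) keeps $a$ from reaching $y$.

\item Let $p$ be in $g'$, so that $r[p]=t[p]$. Consider a $b$-play of $r$ from $p$, for any agent $b$. If it stays in $g'$ then it is a $b$-play of $t$, and it yields no violation since $t$ respects $R'$. Otherwise it moves from $v$ to $w\neq r(v)$, so $b=a$. It then ends at $x$ by (\ref{eq:forced}), and yields no violation by (\ref{eq:source}).\qed
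\end{itemize}
\end{proof}

\subsection{The Equivalence}

The three theorems below correspond to \textit{acyclic\_SPE}, \textit{SPE\_Eq}, and \textit{Eq\_acyclic} in~\cite{SLR07}. The first applies the lemma to the arcs that come from the preferences.

\begin{theorem}\label{thm:spe}
If the preferences are acyclic then every game has a subgame perfect equilibrium. If they are also decidable then one can be computed from the game.
\end{theorem}

\begin{proof}
Let $R$ consist of the arcs $(a,x,y)$ such that $a$ owns a node and $o(x)\prec_a o(y)$. This set is finite and acyclic, so Lemma~\ref{lem:arcs} gives a profile with which all owners are happy at every node. Any other agent has to follow the profile, and is happy by irreflexivity.

For the second claim, note that the proof of the lemma only searches among finitely many nodes, paths, and arcs. It is therefore a recursive algorithm, provided that owners can be tested for equality. To do without this proviso, first rename each owner $a$ as the finite table of pairs of leaves $P_a=\{(x,y)\mid o(x)\prec_a o(y)\}$, and take the arcs $(P_a,x,y)$ with $(x,y)\in P_a$. The tables are acyclic, and they can be computed and compared. Renaming may merge owners, but every $a$-play becomes a $P_a$-play. So the computed profile is subgame perfect in the original game too.\qed
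\end{proof}

The second implication holds profile by profile.

\begin{theorem}
If every game has a subgame perfect equilibrium then every game has a Nash equilibrium.
\end{theorem}

\begin{proof}
Keep the same profile, since the root is one of the nodes.\qed
\end{proof}

The last implication turns a cycle into a game with a single decision.

\begin{theorem}
If every game has a Nash equilibrium then the preferences are acyclic.
\end{theorem}

\begin{proof}
Assume $c_0\prec_a\dots\prec_a c_n\prec_a c_0$ with $n\geq 0$. Let $a$ own a root whose children are $n+1$ leaves carrying $c_0,\dots,c_n$. If a profile selects leaf $i$, then $a$ can select leaf $i+1$ modulo $n+1$ and get an outcome that he prefers. So this game has no Nash equilibrium, a contradiction.\qed
\end{proof}

\subsection{Example\label{subsect:ex}}

A variant of the example in~\cite[Section~9.3]{SLR07} shows why the cut is made at the \emph{last} node where the agent has a choice. There is one agent $a$, the leaves are named after their outcomes, and the preference consists of $x_1\prec_a y_2$ and $x_2\prec_a y_1$.
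\[
\xymatrix@R=1em@C=.3em{
 & & & a \ar@{=}[dll]\ar@{-}[drr] & & & \\
 & a \ar@{=}[dl]\ar@{-}[dr] & & & & a \ar@{=}[dl]\ar@{-}[dr] & \\
 x_1 & & y_1 & & x_2 & & y_2
}
\qquad\quad
\xymatrix@R=1em@C=.3em{
 & & & a \ar@{=}[dll]\ar@{-}[drr] & & & \\
 & a \ar@{-}[dl]\ar@{=}[dr] & & & & a \ar@{=}[dl]\ar@{-}[dr] & \\
 x_1 & & y_1 & & x_2 & & y_2
}
\]
In the left-hand profile, no change at a single node improves the outcome at that node. Yet the profile is not a Nash equilibrium, since it violates $e=(a,x_1,y_2)$ at the root. Cutting off the whole left subtree would not be safe: the remaining game may be solved by reaching $x_2$, and $a$ would then prefer to return to $y_1$. The proof of Lemma~\ref{lem:arcs} cuts off only the leaf $x_1$, so the arc $(a,x_2,y_1)$ stays in the smaller game. One possible result is the right-hand profile, which is subgame perfect.

\section{Conclusion}

For any agents, outcomes, and preferences, this paper reproves Le Roux's equivalence between the following propositions:
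\begin{itemize}
\item Each agent has an acyclic preference.
\item Each finite sequential game has a Nash equilibrium.
\item Each finite sequential game has a subgame perfect equilibrium.
\end{itemize}
The substantial implication takes one induction, which only ever deletes arcs and subtrees. For decidable acyclic preferences it computes an equilibrium, with no equality test on agents or outcomes. The gain concerns the proof and not the running time: the induction may call itself twice, and no polynomial bound is claimed. The argument is given on paper only, whereas that of~\cite{SLR07} is certified in Coq.

\end{document}
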